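# OPTIMAL BUNDLES FOR COUNTABLE DATA: SHARP EXISTENCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best approximation of a sequence of data in a real Banach space by a union of $l$ subspaces of dimension at most $n$, the errors being combined by a monotone norm $\rho$. Cuenya, Levis and Rodriguez found an optimal union in conjugate spaces when the norms of the data form a sequence of finite $\rho$-norm whose tails tend to zero in $\rho$. Of the data we assume only that some union has finite error. Then an optimal union exists for every $\rho$ in reflexive spaces and in $L_1$, and for every Fatou norm $\rho$ in conjugate spaces. If $\rho$ is not a Fatou norm, existence fails in a suitable conjugate renorming of each nonreflexive conjugate space. We also characterize the Banach spaces in which existence holds for all Fatou norms.

*2020 Mathematics Subject Classification.* Primary 41A65; Secondary 41A28, 46B10.

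*Key words and phrases.* Optimal bundles, monotone norm, Fatou norm, reflexivity, conjugate space.

## 1. Introduction

Aldroubi, Cabrelli and Molter [1] considered the least squares approximation of finitely many vectors of a Hilbert space by a union of subspaces. Cuenya, Levis and Rodriguez [9] carried the problem to countable data in normed spaces, in the following form.

Fix $l,n\in\mathbb N$ and a real Banach space $F$. Let $\Pi_n(F)$ be the family of subspaces of $F$ of dimension at most $n$. The elements $\mathbf V=(V_1,\dots,V_l)$ of $\mathcal B_{l,n}(F)=\Pi_n(F)^l$ are called *bundles*, and we put $d(f,\mathbf V)=\min_j d(f,V_j)$.

Let $\rho:\mathbb R^{\mathbb N}\to[0,\infty]$ be a *monotone norm*, that is, a norm which may take the value $\infty$ and satisfies $\rho(x)\le\rho(y)$ whenever $|x|\le|y|$. Products and inequalities of sequences are taken coordinatewise. For a sequence of data $Y=(f_k)$ in $F$ we write
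$$\delta(\mathbf V)=\big(d(f_k,\mathbf V)\big)_k,\qquad E(Y,\mathbf V)=\rho(\delta(\mathbf V)),\qquad E_F(Y)=\inf_{\mathbf V\in\mathcal B_{l,n}(F)}E(Y,\mathbf V).$$
The last two quantities are the *deviation* and the *diameter*. A bundle $\mathbf V_0$ is *optimal* if $E(Y,\mathbf V_0)=E_F(Y)<\infty$. Finite data are included by adding zeros.

Let $(u_k)$ be the unit vectors of $\mathbb R^{\mathbb N}$, and put $\chi_N=u_1+\dots+u_N$, $\mathbf 1=(1,1,\dots)$ and $|Y|=(\|f_k\|)_k$. As in [9], $Y\in\Lambda(F)$ means that $\rho(|Y|)<\infty$, and $Y\in\Lambda_0(F)$ means that, in addition, $\rho(|Y|(\mathbf 1-\chi_N))\to0$.

The main result of [9], Theorem 2.3 there, gives an optimal bundle when $F$ is a conjugate space and $Y\in\Lambda_0(F)$. Theorem 2.7 there extends it to ranges of norm-one projections of $F^{**}$. For $l=1$ and the supremum norm, results of this kind go back to Garkavi [11]. Finite data in reflexive spaces were treated in [8]. Finite data with a prescribed family of subspaces were treated by Aldroubi and Tessera [2] in Hilbert spaces, and later by Cuenya and Levis [7] in reflexive spaces. For infinite data and general $\rho$ we know of no result beyond [9].

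The hypothesis $Y\in\Lambda_0(F)$ is restrictive: for the supremum norm it says that $f_k\to0$. The example which motivates it, [9, Example 2.2], has infinite diameter. Our aim is to find out when the necessary condition $E_F(Y)<\infty$ is sufficient. We use a local form of a standard notion of Banach lattice theory.

**Definition 1.1.** Let $a\in[0,\infty]^{\mathbb N}$. We say that $\rho$ is *Fatou below $a$* if
$$\rho(x)=\sup_N\rho(x\chi_N)\quad\text{whenever } 0\le x\le a \text{ and } \rho(x)<\infty.$$
If this holds for $a=(\infty,\infty,\dots)$, we call $\rho$ a *Fatou norm*.

The norms of $\ell_p$, $1\le p\le\infty$, and of $c_0$, extended by $\infty$, are Fatou norms, while $\sup_k|x_k|+\limsup_k|x_k|$ is not. Whatever $\rho$ is, if $Y\in\Lambda_0(F)$ then $\rho$ is Fatou below $|Y|$, by the triangle inequality.

In Section 2 we characterize the Banach spaces in which an optimal bundle exists whenever $E_F(Y)<\infty$ and $\rho$ is Fatou below $|Y|$. They include all conjugate spaces, and also some spaces which are not complemented in their biduals. In Section 3 we show that in reflexive spaces and in $L_1(\mu)$, finite diameter suffices for every monotone norm. In Section 4 we complete the proof of our main result, Theorem 4.4. In its simplest form it reads as follows.

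> *Fix $l$, $n$, a monotone norm $\rho$ and a Banach space $G$. All data of finite diameter in $G^*$ have an optimal bundle, under every equivalent norm on $G$, if and only if $G$ is reflexive or $\rho$ is a Fatou norm.*

## 2. Existence of optimal bundles for Fatou norms

We begin with three known facts. They are Auerbach's lemma (see [9, Lemma 2.1]), the principle of local reflexivity [16], and Ekeland's principle [10].

**Lemma 2.1.**

*(a) If $V\in\Pi_n(F)$, there is a linear map $A$ of $\mathbb R^n$ onto $V$ such that $\|Ac\|\le\|c\|_1$ for all $c$, and each $v\in V$ has the form $Ac$ with $\|c\|_\infty\le\|v\|$.*

*(b) If $H\subset F^{**}$ is a finite dimensional subspace and $\epsilon>0$, there is a linear map $J:H\to F$ with $\|J\|\le1+\epsilon$ which is the identity on $H\cap F$.*

*(c) Let $\Theta$ be a real function on a complete metric space, lower semicontinuous and bounded below. For each $\epsilon>0$ there is a point $t$ such that $\Theta(t')\ge\Theta(t)-\epsilon\, d(t,t')$ for all $t'$.*

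The next lemma allows us to handle data outside $\Lambda(F)$.

**Lemma 2.2.**

*(a) Let $V$ and $H$ be closed subspaces of $F$ with $\dim V<\infty$. There is $C$ such that $d(f,V\cap H)\le C\,(d(f,V)+d(f,H))$ for all $f\in F$.*

*(b) Let each $T_s$, $s\in\mathbb N$, be a finite union of finite dimensional subspaces of $F$, and let $T=\bigcap_sT_s$. There are $s_0$ and $C$ such that*
$$d(f,T)\le C\sum_{s\le s_0}d(f,T_s),\qquad f\in F.$$

*Proof.* (a) On $V$ the seminorms $d(\cdot,V\cap H)$ and $d(\cdot,H)$ have the same kernel, so the first is at most $C'$ times the second for some $C'$. If $v\in V$ is nearest to $f$, then
$$d(f,V\cap H)\le\|f-v\|+C'd(v,H)\le(1+C')\,d(f,V)+C'd(f,H).$$

(b) The sets $T_1\cap\dots\cap T_s$ form a decreasing sequence of algebraic subsets of the finite dimensional space $\operatorname{span}T_1$. By Hilbert's basis theorem, $T=T_1\cap\dots\cap T_{s_0}$ for some $s_0$. Given $f$, choose for each $s\le s_0$ one of the subspaces $H_s$ composing $T_s$ with $d(f,H_s)=d(f,T_s)$. Since $H_1\cap\dots\cap H_{s_0}\subset T$, repeated use of (a) gives the inequality with a constant depending only on $(H_1,\dots,H_{s_0})$. There are finitely many such tuples. □

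**Definition 2.3.** The space $F$ has *property $(P_{l,n})$* if for every $\mathbf W\in\mathcal B_{l,n}(F^{**})$ and every separable subspace $S\subset F$ there is $\mathbf V\in\mathcal B_{l,n}(F)$ such that
$$d(g,\mathbf V)\le d(g,\mathbf W)\quad\text{for all } g\in S.$$

This is modelled on the condition, with points in place of bundles and finite sets in place of $S$, which governs the existence of generalized centers of finite sets. See Veselý [17] and Bandyopadhyay and Rao [5].

**Theorem 2.4.** *For a Banach space $F$ and $l,n\in\mathbb N$, the following are equivalent.*

*(a) $F$ has property $(P_{l,n})$.*

*(b) A sequence $Y$ in $F$ has an optimal bundle whenever $\rho$ is Fatou below $|Y|$ and $E_F(Y)<\infty$.*

*(c) A sequence $Y$ in $F$ has an optimal bundle whenever $\rho$ is a Fatou norm equivalent to the supremum norm and $E_F(Y)<\infty$.*

*Proof.* (a)⇒(b). Take bundles $\mathbf V_s=(V_{s1},\dots,V_{sl})$ whose deviations are finite and tend to $E_F(Y)$. Put
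$$T_s=\bigcup_jV_{sj},\qquad T=\bigcap_sT_s,\qquad r=\big(d(f_k,T)\big)_k.\tag{2.1}$$
Lemma 2.2(b) gives $\rho(r)<\infty$.

We first use the compactness argument of [9, 11]. Let $A_{sj}:\mathbb R^n\to V_{sj}$ be given by Lemma 2.1(a), and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Define $A_jc\in F^{**}$ as the weak-star limit of $A_{sj}c$ along $\mathcal U$, and let $W_j=A_j(\mathbb R^n)$.

Given $g\in F$, choose $c_s$ with $\|g-A_{sj}c_s\|=d(g,V_{sj})$ and $\|c_s\|_\infty\le2\|g\|$. If $c=\lim_{\mathcal U}c_s$, then $A_{sj}c_s\to A_jc$ weak-star along $\mathcal U$. So $d(g,W_j)\le\lim_{\mathcal U}d(g,V_{sj})$. Applying $(P_{l,n})$ to $(W_1,\dots,W_l)$ and $S=\operatorname{span}(Y\cup T)$, we get $\mathbf V_0\in\mathcal B_{l,n}(F)$ with
$$d(g,\mathbf V_0)\le\lim_{\mathcal U}d(g,\mathbf V_s),\qquad g\in S.\tag{2.2}$$

Let $x=\delta(\mathbf V_0)$, so that $0\le x\le|Y|$. By (2.2), $T\subset\bigcup_jV_{0j}$. Hence $x\le r$ and $\rho(x)<\infty$. For $N\in\mathbb N$ and $0<\theta<1$, (2.2) also shows that $\theta x\chi_N\le\delta(\mathbf V_s)$ for all $s$ in a member of $\mathcal U$. Thus $\theta\rho(x\chi_N)\le E_F(Y)$. As $\rho$ is Fatou below $|Y|$, we obtain $\rho(x)\le E_F(Y)$.

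(b)⇒(c) is clear.

(c)⇒(a). Let $\mathbf W$ and $S$ be given. If $S\subset W_j$ for some $j$, take $\mathbf V=(S,\dots,S)$. Otherwise $S\setminus\bigcup_jW_j$ is dense in $S$. Let $Y=(f_k)$ be dense in $\{g\in S:d(g,\mathbf W)=1\}$. By homogeneity and continuity, it is enough to find $\mathbf V$ with $\|\delta(\mathbf V)\|_\infty\le1$.

Lemma 2.2(a), applied in $F^{**}$, gives $C$ such that $d(f,W_j\cap F)\le C\,d(f,W_j)$ for all $f\in F$ and all $j$. Apply Lemma 2.1(b), with $\epsilon=1/i$, to the span of $W_1,\dots,W_l,f_1,\dots,f_i$. The images of the $W_j$ contain $W_j\cap F$ and form a bundle $\mathbf V_i$ with
$$\|\delta(\mathbf V_i)\|_\infty\le C,\qquad \|\delta(\mathbf V_i)\chi_i\|_\infty\le1+1/i.\tag{2.3}$$

Let $\mathcal D$ be the set of bounded sequences of the form $\delta(\mathbf V)$, $\mathbf V\in\mathcal B_{l,n}(F)$, and let $\alpha=\inf_{x\in\mathcal D}\|x\|_\infty$. By (c) this infimum is attained, so we need only show that $\alpha\le1$. Suppose that $\alpha>1+2\epsilon$ for some $\epsilon>0$.

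For $t$ in the positive cone of $\ell_1$ put
$$\rho_t(x)=\|x\|_\infty+\sum_Nt_N\|x\chi_N\|_\infty,\qquad M(t)=\inf_{x\in\mathcal D}\rho_t(x).$$
The function $M$ is upper semicontinuous, being an infimum of continuous functions. Letting $i\to\infty$ in (2.3), we see that $\alpha\le M(t)\le C+\|t\|_1$. Lemma 2.1(c), applied to $\Theta(t)=\|t\|_1-M(t)$, yields $t$ such that
$$M(t+u_N/N)\le M(t)+(1+\epsilon)/N,\qquad N\in\mathbb N.$$
Choose $x^N\in\mathcal D$ with $\rho_t(x^N)+\frac1N\|x^N\chi_N\|_\infty\le M(t)+(1+2\epsilon)/N$. Since $\rho_t(x^N)\ge M(t)$, we have
$$\rho_t(x^N)\to M(t),\qquad\|x^N\chi_N\|_\infty\le1+2\epsilon.\tag{2.4}$$
In particular $(x^N)$ is bounded in $\ell_\infty$.

Set $\kappa=(1+2\epsilon)/M(t)$ and
$$\rho(x)=\sum_k2^{-k}\max\{|x_k|,\ \kappa\rho_t(x)\}.$$
This is a monotone norm equivalent to the supremum norm, and it is a Fatou norm by monotone convergence. If $x\in\mathcal D$, then $\kappa\rho_t(x)\ge1+2\epsilon$ and some $x_k$ exceeds $1+2\epsilon$. Hence $\rho(x)>1+2\epsilon$. On the other hand, (2.4) and dominated convergence give $\rho(x^N)\to1+2\epsilon$. So $Y$ has diameter $1+2\epsilon$ and no optimal bundle, contrary to (c). □

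**Corollary 2.5.** *Let $F$ be the range of a norm-one projection of $F^{**}$, for instance a conjugate space. If $\rho$ is Fatou below $|Y|$, then $Y$ has an optimal bundle if and only if $E_F(Y)<\infty$.*

*Proof.* If $p$ is the projection, the bundle $(pW_1,\dots,pW_l)$ satisfies Definition 2.3. □

This contains Theorems 2.3 and 2.7 of [9].

Property $(P_{1,n})$ plainly implies $(P_{l,n})$. We therefore obtain a counterpart, for countable data, of the passage from subspaces to bundles in [1] and [9, Theorem 2.12].

**Corollary 2.6.** *If statement (c) of Theorem 2.4 holds for $l=1$, then statement (b) holds for the same $n$ and every $l$.*

**Example 2.7.** For any Banach space $X$, the quotient $F=\ell_\infty(X)/c_0(X)$ has all the properties $(P_{l,n})$.

Indeed, let $W\in\Pi_n(F^{**})$, let $(g_k)$ be dense in $S$, and let $w_k\in W$ be nearest to $g_k$. Lemma 2.1(b) gives uniformly bounded linear maps $J_N:W\to F$ with $\|g_k-J_Nw_k\|<d(g_k,W)+1/N$ for $k\le N$. Represent $g_k$ by $(g_{ki})_i$, and $J_N$ by linear maps $J_{Ni}:W\to X$ bounded uniformly in $N$ and $i$. Choose $i_1<i_2<\cdots$ such that
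$$\|g_{ki}-J_{Ni}w_k\|<d(g_k,W)+1/N\qquad(k\le N,\ i\ge i_N).$$
Let $J:W\to F$ have coordinates $J_{Ni}$ for $i_N\le i<i_{N+1}$. Then $d(g_k,JW)\le d(g_k,W)$ for all $k$, as required.

The space $\ell_\infty/c_0$ is not injective [3], while its bidual is. So it is not complemented in its bidual, and Corollary 2.5 does not cover it.

**Example 2.8.** The space $c_0$ has none of the properties $(P_{l,n})$. In $\ell_\infty$ we have $d(u_k,\operatorname{span}\{\mathbf 1\})=1/2$. But $d(u_k,V)\to1$ for each finite dimensional $V\subset c_0$, because the coordinates tend to zero uniformly on bounded subsets of $V$.

## 3. Existence of optimal bundles for arbitrary monotone norms

If $\rho$ is not a Fatou norm, coordinatewise estimates such as (2.2) do not control the deviation. We shall estimate the errors at every point of the Stone–Čech compactification of the index set.

For a finite monotone seminorm $\sigma$ on $\ell_\infty(K)$, let $M_\sigma$ be the set of positive linear functionals $m$ with $m\le\sigma$. The Hahn–Banach theorem, applied to the sublinear function $y\mapsto\sigma(y^+)$, gives
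$$\sigma(y)=\max_{m\in M_\sigma}m(y),\qquad y\ge0.\tag{3.1}$$

Following Krivine and Maurey [14], a *type* on $F$ is a function $\tau(v)=\lim_\omega\|g_k-v\|$, where $(g_k)$ is a bounded sequence and $\omega$ is an ultrafilter. Types are convex and $1$-Lipschitz, and $\|v\|\le\tau(v)+\tau(0)$. For a finite dimensional subspace $V$, compactness of its closed balls gives
$$\tau(V):=\min_{v\in V}\tau(v)=\lim_\omega d(g_k,V).\tag{3.2}$$
Semicontinuity of such functions is the usual tool for finding asymptotic centers (compare Lim [15]). We need it in the following form.

**Lemma 3.1.** *Let $F$ be reflexive, or let $F=L_1(\Omega,\mu)$. Every sequence in $\Pi_n(F)$ has a subsequence $(V_s)$ for which there is $V\in\Pi_n(F)$ with*
$$\tau(V)\le\liminf_s\tau(V_s)\quad\text{for every type }\tau.$$

*Proof.* Take $A_s:\mathbb R^n\to V_s$ from Lemma 2.1(a). We claim that, after passing to a subsequence, there is a linear map $A:\mathbb R^n\to F$ with
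$$\tau(Ac)\le\liminf_s\tau(A_sc)\quad\text{for all } c \text{ and all types } \tau.\tag{3.3}$$
If $F$ is reflexive, we may assume that $A_sc\to Ac$ weakly for all $c$. Then (3.3) holds because $\tau$ is convex and continuous.

Let $F=L_1(\Omega,\mu)$. We use the biting lemma [4]. It says that a bounded sequence in $L_1$ of a finite measure has a subsequence which converges weakly, to one integrable function, on each member of an increasing sequence of sets exhausting the space up to a null set.

The ranges of the $A_s$ vanish outside a $\sigma$-finite set $\Omega_0$, to which the biting lemma applies after a change of density. We get a subsequence, a linear map $A:\mathbb R^n\to L_1(\Omega_0)$, and sets $\Omega_1\subset\Omega_2\subset\cdots$ exhausting $\Omega_0$ almost everywhere, such that $1_{\Omega_i}A_sc\to1_{\Omega_i}Ac$ weakly for all $i\ge1$ and all $c$. Given a type $\tau$, put
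$$\tau_i(v)=\lim_\omega\|(g_k-v)1_{\Omega_i}\|,\qquad\gamma_i=\lim_\omega\|g_k1_{\Omega\setminus\Omega_i}\|.$$
Then $(\tau_i)$ increases and $(\gamma_i)$ decreases to some $\gamma$. For $v\in L_1(\Omega_0)$,
$$|\tau(v)-\tau_i(v)-\gamma_i|\le\|v1_{\Omega\setminus\Omega_i}\|\to0,$$
so $\tau(v)=\gamma+\sup_i\tau_i(v)$. Each $\tau_i(v)$ is a convex continuous function of $v1_{\Omega_i}$, and (3.3) follows.

Let $V=A(\mathbb R^n)$ and fix $\tau$. Choose $c_s$ with $\tau(A_sc_s)=\tau(V_s)$ and $\|c_s\|_\infty\le2\tau(0)$. Along a further subsequence, $\tau(V_s)$ tends to its lower limit and $c_s\to c$. Along it $\|A_s(c_s-c)\|\to0$, so (3.3) gives $\tau(V)\le\tau(Ac)\le\liminf_s\tau(V_s)$. □

**Theorem 3.2.** *Let $F$ be reflexive, or let $F=L_1(\Omega,\mu)$, and let $\rho$ be any monotone norm. A sequence $Y$ in $F$ has an optimal bundle if and only if $E_F(Y)<\infty$.*

*Proof.* Assume that $E_F(Y)<\infty$, and take bundles $\mathbf V_s$ whose deviations are finite and tend to $E_F(Y)$. After $l$ applications of Lemma 3.1, we may assume that there is a bundle $\mathbf V_0$ with
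$$\tau(V_{0j})\le\liminf_s\tau(V_{sj})\quad\text{for all } j \text{ and all types }\tau.\tag{3.4}$$
Using the types $v\mapsto\|g-v\|$, we see that
$$g\in V_{sj}\text{ for infinitely many }s\quad\Longrightarrow\quad g\in V_{0j}.\tag{3.5}$$

Define $T$ and $r$ by (2.1). Then $\rho(r)<\infty$, and $T\subset\bigcup_jV_{0j}$ by (3.5). Hence $\delta(\mathbf V_s)\le r$ for all $s\ge0$. If $r=0$ we are done. Otherwise let $K=\{k:r_k>0\}$ and define $h_s:K\to[0,1]$ by $h_s(k)=d(f_k,\mathbf V_s)/r_k$. We claim that
$$\lim_\omega h_0\le\liminf_s\,\lim_\omega h_s\quad\text{for every ultrafilter }\omega\text{ on }K.\tag{3.6}$$

Fix $\omega$. For a finite dimensional subspace $W$ put
$$\Delta(W)=\lim_\omega \frac{d(f_k,W)}{r_k}\in[0,\infty].$$
A finite minimum commutes with $\lim_\omega$ and with $\liminf$. So it suffices to prove, for each $j$, that $\Delta(V_{0j})\le\lambda:=\liminf_s\Delta(V_{sj})$. We may assume that $\lambda<\infty$.

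Choose an infinite set $I$ of indices $s$ along which $\Delta(V_{sj})$ is finite and tends to $\lambda$, and let $B=\bigcap_{s\in I}V_{sj}$. Lemma 2.2(b) gives $\Delta(B)<\infty$, and (3.5) gives $B\subset V_{0j}$.

Let $b_k\in B$ be nearest to $f_k$. The vectors $g_k=(f_k-b_k)/r_k$ are bounded on a member of $\omega$, so they define a type $\tau$. If $W\supset B$, then $d(g_k,W)=d(f_k,W)/r_k$, and $\Delta(W)=\tau(W)$ by (3.2). Thus (3.4) yields
$$\Delta(V_{0j})=\tau(V_{0j})\le\lim_{s\in I}\tau(V_{sj})=\lambda.$$
This proves (3.6).

Now consider $\sigma(y)=\rho(ry)$ on $\ell_\infty(K)=C(\beta K)$, where $ry$ is extended by zero outside $K$. By (3.1) there is $m\in M_\sigma$ with $m(h_0)=\sigma(h_0)$. Regard $m$ as a finite positive measure on $\beta K$. Inequality (3.6) says that $h_0\le\liminf_sh_s$ at every point of $\beta K$. By Fatou's lemma,
$$E(Y,\mathbf V_0)=\int h_0\,dm\le\liminf_s\int h_s\,dm\le\liminf_s\sigma(h_s)=E_F(Y).\qquad\square$$

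**Example 3.3.** Theorem 3.2 applies to $\ell_p$ and $L_p(\mu)$ for $1\le p<\infty$. It covers norms which weigh the long-run error, such as
$$\rho(x)=\sum_k2^{-k}|x_k|+\limsup_N\Big(\frac1N\sum_{k\le N}x_k^2\Big)^{1/2}.$$

## 4. Necessity of the Fatou condition

The first lemma turns a convex problem without solution into a bundle problem without solution. We write $q=nl$ and denote by $b_1,\dots,b_q$ the unit vectors of $\ell_1^q$.

**Lemma 4.1.** *Let $Z$ be a Banach space and $(g_k)\in\Lambda(Z)$. Let each $c_k\in\ell_1^q$ be a multiple of some $b_i$, and suppose that a nonzero multiple of every $b_i$ occurs. Assume that*
$$\Phi(A)=\rho\big((\|g_k-Ac_k\|)_k\big)$$
*does not attain its infimum over the linear maps $A:\ell_1^q\to Z$. Then, for large $R$, the data $f_k=(Rc_k,g_k)$ have no optimal bundle in $F=\ell_1^q\oplus_1Z$.*

*Proof.* Given $A$, divide the vectors $(Rb_i,Ab_i)$ into $l$ groups of $n$. Their spans form a bundle whose union contains every $(Rc_k,Ac_k)$. Hence $E_F(Y)\le\inf\Phi\le\Phi(0)<\infty$.

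Suppose that $\mathbf V$ is optimal, and let $W=V_1+\dots+V_l$, so that $\dim W\le q$. For each $i$ fix $k$ with $c_k=\lambda b_i$, $\lambda\ne0$. Monotonicity gives $d(f_k,W)\le\Phi(0)/\rho(u_k)$. Therefore
$$d\big((b_i,0),W\big)\le\frac{\Phi(0)/\rho(u_k)+\|g_k\|}{R|\lambda|}\le\frac12,$$
provided that $R$ exceeds a number independent of $\mathbf V$.

So there are linear maps $P:\ell_1^q\to\ell_1^q$ and $Q:\ell_1^q\to Z$ with $(b+Pb,Qb)\in W$ and $\|Pb\|+\|Qb\|\le\|b\|/2$ for all $b$. Since $I+P$ is invertible and $\dim W\le q$, the space $W$ is the graph of $U=Q(I+P)^{-1}$. Moreover $\|U\|\le1$. For all $b$ and $k$,
$$\|f_k-(b,Ub)\|=\|Rc_k-b\|+\|g_k-Ub\|\ge\|g_k-RUc_k\|.$$
Hence $\Phi(RU)\le E(Y,\mathbf V)\le\inf\Phi$, a contradiction. □

We need two classical results, due to Bishop and Phelps [6] and to James [12] respectively.

**Lemma 4.2.**

*(a) If $\mathcal K$ is a nonempty closed bounded convex subset of a real Banach space, the functionals which attain their supremum on $\mathcal K$ are norm dense in the conjugate space.*

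*(b) If $G$ is a nonreflexive Banach space, there are bounded sequences $(\xi_k)$ in $G$ and $(\zeta_j)$ in $G^*$ such that $\zeta_j(\xi_k)=1$ for $j\le k$ and $\zeta_j(\xi_k)=0$ for $j>k$.*

The next lemma puts an arbitrary failure of the Fatou condition into a usable form.

**Lemma 4.3.** *Let $\sigma$ be a monotone seminorm on $\ell_\infty$ with $L:=\sup_N\sigma(\chi_N)<\sigma(\mathbf 1)=1$. There are numbers $0<w_k\le\frac1{10}$, $\nu_k\ge0$ and $\nu_\infty>0$ such that $\beta=\nu_\infty+\sum_k\nu_k(1+w_k)$ is finite and*

*(a) $\sigma(y)\ge\sum_k\nu_ky_k+\nu_\infty\liminf_ky_k$ for all $0\le y\in\ell_\infty$;*

*(b) $\sigma(\mathbf 1+w\chi_N)\le\beta<\sigma(\mathbf 1+w)$ for all $N$.*

*Proof.* For $m\in M_\sigma$ put $m_k=m(u_k)$ and $m_\infty=\lim_Nm(\mathbf 1-\chi_N)$. Let $\mathcal K$ be the norm closure in $\ell_1\oplus_1\mathbb R$ of the set of pairs $((m_k),m_\infty)$. It is bounded and convex. For $y\ge0$,
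$$\sigma(y)\ge m(y)\ge\sum_{k\le N}m_ky_k+m(\mathbf 1-\chi_N)\inf_{k>N}y_k.$$
Passing to limits, we see that every $\nu\in\mathcal K$ is nonnegative, satisfies (a), and has $\sum_k\nu_k\le L$ and $\nu_\infty+\sum_k\nu_k\le1$.

The set of $w\in\ell_\infty$ such that
$$\inf w>0,\qquad L\sup w<\inf w,\qquad\sup w<\min\{1-L,\tfrac1{10}\}$$
is open and contains the small positive constants. The positive multiples of the corresponding functionals $\nu\mapsto\nu_\infty+\sum_k\nu_k(1+w_k)$ form an open subset of $(\ell_1\oplus_1\mathbb R)^*$. By Lemma 4.2(a), for one such $w$ the functional attains its maximum $\beta$ on $\mathcal K$ at some $\nu$.

By (3.1), $\beta\ge\sigma(\mathbf 1)=1$. If $\nu_\infty=0$, we would have $\beta\le(1+\sup w)L<1$. So $\nu_\infty>0$. For $m\in M_\sigma$,
$$m(\mathbf 1+w\chi_N)=m_\infty+\sum_km_k+\sum_{k\le N}m_kw_k\le\beta,$$
and (3.1) gives the first inequality in (b). Finally,
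$$\beta\le1+L\sup w<1+\inf w\le\sigma(\mathbf 1+w).\qquad\square$$

We can now prove the main result.

**Theorem 4.4.** *Let $G$ be a Banach space, $\rho$ a monotone norm, $a\in[0,\infty]^{\mathbb N}$ and $l,n\in\mathbb N$. The following are equivalent.*

*(a) $G$ is reflexive, or $\rho$ is Fatou below $a$.*

*(b) Under every equivalent norm on $G$, each sequence $Y$ in $G^*$ with $|Y|\le a$ and $E_{G^*}(Y)<\infty$ has an optimal bundle in $\mathcal B_{l,n}(G^*)$.*

*(c) Under every equivalent norm on $G$, each $Y\in\Lambda(G^*)$ with $|Y|\le a$ has an optimal bundle in $\mathcal B_{l,n}(G^*)$.*

*Proof.* Theorem 3.2 and Corollary 2.5 give (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails. We shall contradict (c).

*Step 1: the weights.* Take $0\le x\le a$ with $\sup_N\rho(x\chi_N)<\rho(x)<\infty$. The support of $x$ is infinite. If $P_1,\dots,P_J$ are disjoint subsets of it with $q-1$ elements each, then $(J-1)x\le\sum_ix1_{\mathbb N\setminus P_i}$. Taking $J$ large, we find among them a set $P$ such that $x'=x1_{\mathbb N\setminus P}$ satisfies
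$$\rho(x')>\sup_N\rho(x\chi_N)\ge\sup_N\rho(x'\chi_N).$$
Let $w,\nu,\beta$ be given by Lemma 4.3 for $\sigma(y)=\rho(x'y)/\rho(x')$. Fix $N_0$ with $\sum_{k>N_0}\nu_k\le\nu_\infty/2$, and put $\gamma_k=2^{-k}+\nu_k/\nu_\infty$.

*Step 2: the norm.* Let $G_0$ be a closed subspace of $G$ of codimension $q$, and let $Z=G_0^*$. Apply Lemma 4.2(b) to the nonreflexive space $G_0$, and set
$$\psi_k=\xi_{2k},\qquad\phi_k=\xi_{2k+1}-\xi_{2k},\qquad z_k=\zeta_{2k+1}-\zeta_{2k+2},\qquad v_N=\zeta_{2N+2}.$$
These sequences are bounded, and
$$z_k(\phi_j)=1_{\{j=k\}},\qquad z_k(\psi_j)=v_N(\phi_j)=0,\qquad v_N(\psi_j)=1_{\{j>N\}}.\tag{4.1}$$
For $z\in Z$ define
$$\begin{aligned}p(z)={}&\frac9{10}\sup_{h<i<j}\big(|z(\phi_h)|+|z(\phi_i)|+|z(\phi_j)|\big)\\&+\sup_j\Big(\frac1{10}|z(\phi_j)|+w_j|z(\phi_j+\psi_j)|\Big)+\sum_j\gamma_j|z(\psi_j)|.\end{aligned}$$
Let $\|z\|'=\max\{\eta\|z\|,p(z)\}$, where $\eta>0$ is so small that $\eta\|z_k-v_N\|\le1$ for all $k$ and $N$. This norm is equivalent to the original one and is weak-star lower semicontinuous. So it is conjugate to an equivalent norm on $G_0$. Consequently
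$$F=\ell_1^q\oplus_1(Z,\|\cdot\|')$$
is isometric to $G^*$ for an equivalent norm on $G$.

*Step 3: a problem without solution in $Z$.* For $v\in Z$ define $D(v)\in\ell_\infty$ by
$$D_k(v)=1+w_k\quad(k\le N_0),\qquad D_k(v)=\|z_k-v\|'\quad(k>N_0).$$
We claim that
$$\inf_{v\in Z}\sigma(D(v))=\beta,\quad\text{and the infimum is not attained.}\tag{4.2}$$

Put $\epsilon_N=\sum_{j>N}\gamma_j$, so that $\epsilon_N\to0$. By (4.1) and $w_j\le\frac1{10}$, the second supremum in $p(z_k-v_N)$ is attained at $j=k$, and
$$\|z_k-v_N\|'=1+w_k1_{\{k\le N\}}+\epsilon_N.$$
Lemma 4.3(b) gives $\sigma(D(v_N))\le\beta+\epsilon_N$ for $N\ge N_0$.

Now fix $v\in Z$ and write
$$s_k=v(\phi_k),\qquad y_k=v(\psi_k),\qquad\Gamma=\sum_j\gamma_j|y_j|.$$
Let $\pi_k$ be the supremum of $|s_i|+|s_j|$ over distinct indices $i,j$ different from $k$. For $k>N_0$ we have
$$\begin{aligned}D_k(v)&\ge\tfrac9{10}(1-|s_k|+\pi_k)+\tfrac1{10}(1-|s_k|)+w_k(1-|s_k|-|y_k|)^++\Gamma\\&\ge1+w_k(1-|y_k|)^++\Gamma+\tfrac9{10}\pi_k-\tfrac{11}{10}|s_k|.\end{aligned}\tag{4.3}$$
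In particular,
$$D_k(v)\ge1+w_k-|y_k|-\tfrac{11}{10}\|s\|_\infty,\qquad k>N_0.\tag{4.4}$$
Let $\lambda=\limsup_k|s_k|$. Since $\pi_k\ge|s_i|+\lambda$ whenever $k\ne i$, we have $\liminf_k\pi_k\ge\|s\|_\infty+\lambda$. As $\lambda\le\|s\|_\infty$, (4.3) also gives
$$\liminf_kD_k(v)\ge1+\Gamma+\tfrac7{10}\|s\|_\infty.\tag{4.5}$$
Inserting (4.4) and (4.5) into Lemma 4.3(a), we get
$$\begin{aligned}\sigma(D(v))&\ge\beta+\nu_\infty\Big(\Gamma+\tfrac7{10}\|s\|_\infty\Big)-\sum_{k>N_0}\nu_k\Big(|y_k|+\tfrac{11}{10}\|s\|_\infty\Big)\\&\ge\beta+\nu_\infty\Big(\sum_k2^{-k}|y_k|+\tfrac3{20}\|s\|_\infty\Big).\end{aligned}$$
This exceeds $\beta$ unless $y=s=0$. In that case (4.4) gives $D(v)\ge\mathbf 1+w$, and $\sigma(D(v))>\beta$ by Lemma 4.3(b). This proves (4.2).

*Step 4: the data.* Choose $e\in Z$ with $\|e\|'=1$ and a bijection $i:P\to\{2,\dots,q\}$. Put
$$(c_k,g_k)=\begin{cases}x_k\,(b_{i(k)},0),&k\in P,\\ x_k\,(0,(1+w_k)e),&k\notin P,\ k\le N_0,\\ x_k\,(b_1,z_k),&k\notin P,\ k>N_0.\end{cases}$$
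The function $\Phi$ of Lemma 4.1 satisfies $\Phi(A)\ge\rho(x')\,\sigma(D(Ab_1))$, with equality if $Ab_2=\dots=Ab_q=0$. By (4.2) it does not attain its infimum. So for some $R$ the data $f_k=(Rc_k,g_k)$ have no optimal bundle in $F$.

Finally, $\|f_k\|\le Cx_k$ for a constant $C$. The sequence $Y=(f_k/C)$ belongs to $\Lambda(F)$, satisfies $|Y|\le a$, and has no optimal bundle. This contradicts (c). □

If arbitrary renormings are allowed, finitely many data already detect nonreflexivity. This follows from Lemma 4.1 and a theorem of Konyagin [13]: every nonreflexive Banach space has an equivalent norm in which some three points have no Chebyshev center.

**Corollary 4.5.** *Fix $l,n\in\mathbb N$. A Banach space is reflexive if and only if, under every equivalent norm and for every monotone norm $\rho$, all data of finite diameter have an optimal bundle. It suffices to test the supremum norm and $nl+2$ data.*

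*Proof.* One direction is Theorem 3.2. A nonreflexive space is isomorphic to $\ell_1^q\oplus_1Z$ with $Z$ nonreflexive. Renorm $Z$ so that some points $z_1,z_2,z_3$ have no Chebyshev center. Then apply Lemma 4.1, with the supremum norm, to the $q+2$ pairs $(b_1,z_1)$, $(b_1,z_2)$, $(b_1,z_3)$, $(b_2,0),\dots,(b_q,0)$. □

*Remark 4.6.* The renorming in Theorem 4.4 cannot be omitted. The space $\ell_1=c_0^*$ is not reflexive, but under its usual norm Theorem 3.2 gives optimal bundles for every $\rho$ and all data of finite diameter.

## References

1. A. Aldroubi, C. Cabrelli and U. Molter, *Optimal non-linear models for sparsity and sampling*, J. Fourier Anal. Appl. **14** (2008), 793–812.
2. A. Aldroubi and R. Tessera, *On the existence of optimal unions of subspaces for data modeling and clustering*, Found. Comput. Math. **11** (2011), 363–379.
3. D. Amir, *Projections onto continuous function spaces*, Proc. Amer. Math. Soc. **15** (1964), 396–402.
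4. J.M. Ball and F. Murat, *Remarks on Chacon's biting lemma*, Proc. Amer. Math. Soc. **107** (1989), 655–663.
5. P. Bandyopadhyay and T.S.S.R.K. Rao, *Central subspaces of Banach spaces*, J. Approx. Theory **103** (2000), 206–222.
6. E. Bishop and R.R. Phelps, *The support functionals of a convex set*, Proc. Sympos. Pure Math. **7** (1963), 27–35.
7. H.H. Cuenya and F.E. Levis, *Existence of optimal subspaces in reflexive Banach spaces*, Ann. Funct. Anal. **6** (2015), no. 2, 69–77.
8. H. Cuenya, F. Levis, M. Lorenzo and C. Rodriguez, *Optimal subspaces in normed spaces*, East J. Approx. **16** (2010), no. 3, 193–207.
9. H.H. Cuenya, F.E. Levis and C.N. Rodriguez, *Optimal bundles in normed spaces*, Ann. Funct. Anal. **4** (2013), no. 2, 87–96.
10. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.
11. A.L. Garkavi, *On the optimal net and best cross-section of a set in a normed space*, Izv. Akad. Nauk SSSR Ser. Mat. **26** (1962), 87–106.
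12. R.C. James, *Weak compactness and reflexivity*, Israel J. Math. **2** (1964), 101–119.
13. S.V. Konyagin, *A remark on renormings of nonreflexive spaces and the existence of a Chebyshev center*, Moscow Univ. Math. Bull. **43** (1988), no. 2, 55–56.
14. J.-L. Krivine and B. Maurey, *Espaces de Banach stables*, Israel J. Math. **39** (1981), 273–295.
15. T.-C. Lim, *Asymptotic centers and nonexpansive mappings in conjugate Banach spaces*, Pacific J. Math. **90** (1980), 135–143.
16. J. Lindenstrauss and H.P. Rosenthal, *The $\mathcal L_p$ spaces*, Israel J. Math. **7** (1969), 325–349.
17. L. Veselý, *Generalized centers of finite sets in Banach spaces*, Acta Math. Univ. Comenianae **66** (1997), 83–115.
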